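# Simulating Local Merges by Global Merges: Lower Bounds for Generic Translations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LACE⁺ framework for entity resolution combines global merges of objects with local merges of values. Its authors showed that local merges can simulate global ones without enlarging the database. We study the converse simulation and count the auxiliary objects it needs. If every inequality between values involves at most $k$ relational atoms, then $O(n^k)$ auxiliary objects suffice for databases with $n$ facts. We prove nearly matching lower bounds for *generic* translations, those that respect the symmetries of the database. One soft rule and one functional dependency require $\Omega(n^2)$ auxiliary objects, provided each solution has $2^{o(\sqrt n)}$ encodings. For every $k\ge2$, some specification requires $\Omega((n/\log n)^k)$ of them, provided soft rules are not applied to auxiliary objects. Removing either genericity or this last proviso from the hierarchy would yield new circuit lower bounds for PTIME. Finally, normal logic programs that capture LACE⁺ solutions, and are stratified apart from the merge predicates, need predicates of unbounded arity.

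## 1 Introduction

Entity resolution (ER) asks which constants of a database stand for the same thing. Logic-based approaches record their answers by two kinds of merges. A *global* merge identifies all occurrences of two constants, which suits references such as author ids. A *local* merge identifies two particular occurrences, which suits values such as abbreviated names.

The LACE framework (Bienvenu, Cima, and Gutiérrez-Basulto 2022) derives global merges from hard and soft rules, subject to denial constraints. Bienvenu et al. (2023) extended it to LACE⁺, in which locally merged cells hold sets of values. They proved that local merges can simulate global ones, and that seven reasoning tasks have the same data complexity in both frameworks. They also gave an encoding in answer set programming (ASP). Their simulation only retypes the database, is one-to-one on solutions, and does its bookkeeping with hard rules.

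These results suggest that local merges might be eliminated just as cheaply, by turning every cell into an object. To our knowledge, the cost of doing so has not been determined; see (Bienvenu et al. 2025) for a survey of later work on LACE. We show that it is governed by the *width* of a specification, the largest number of relational atoms involved in an inequality between values. Our contributions are as follows.

- Width $0$ needs no auxiliary objects, and width $k$ needs $O(n^k)$ (Theorem 1).
- With one functional dependency (FD), auxiliary objects are unavoidable, whatever the translation. Generic translations with $2^{o(\sqrt n)}$ encodings per solution need $\Omega(n^2)$ of them, which is tight (Theorem 2).
- For generic translations that do not apply soft rules to auxiliary objects, the exponent $k$ is optimal for every $k\ge 2$. This holds even if only maximal solutions are to be preserved (Theorem 3). Neither hypothesis can be dropped without proving new circuit lower bounds (Theorem 4).
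- Normal logic programs that are stratified apart from the merge predicates need arity at least $k$ to capture width $k$ (Theorem 5).

The lower bounds use no complexity-theoretic assumption. The translation may be uncomputable and may output any number of facts.

Fagin et al. (2023) also combine global and local merges and evaluate joins by intersection, but they have no denial constraints. Scafoglieri (2026) studies a different compilation in their setting, of matching rules into mappings. Our hard constraints express the complement of the $k$-orthogonal-vectors problem, whose monotone circuit complexity is studied by Choudhury et al. (2026). Such bounds do not directly apply here, since simulations pay nothing for wiring and may use non-monotone constraints.

Our methods have several sources. Lower bounds for symmetric encodings with auxiliary variables go back to Yannakakis (1991). We use supports as in (Blass, Gurevich, and Shelah 1999; Anderson and Dawar 2017), and extension properties of random structures as in (Fagin 1976; Kolaitis and Vardi 1992). Theorem 5 is in the tradition of arity hierarchies (Grohe 1996). The additional difficulty in Theorems 2 and 3 is that a merge relates *two* objects, which together can name everything involved in a violation.

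All proofs are in the appendix.

## 2 Preliminaries

We recall LACE⁺ from (Bienvenu et al. 2023).

**Databases** Constants are *objects*, *values* or *tuple identifiers* (tids). A database $D$ is a finite set of facts $R(t,c_1,\dots,c_m)$ with distinct tids $t$. Each position of $R$ is declared to hold objects or values, and we write $t[i]$ for $c_i$. A *cell* is a pair $\langle t,i\rangle$ where $i$ is a value position. We write $\mathsf{Obj}(D)$ for the set of objects of $D$, and $\mathsf{Items}(D)$ for the set of its objects and cells.

**Specifications** A specification is a triple $\Sigma=\langle\Gamma_O,\Gamma_V,\Delta\rangle$ of finite sets:

- $\Gamma_O$ contains rules for objects, $q(x,y)\to\mathsf{EqO}(x,y)$.
- $\Gamma_V$ contains rules for values, $q(x_t,y_t)\to\mathsf{EqV}(\langle x_t,i\rangle,\langle y_t,j\rangle)$, where $x_t,y_t$ are the tid variables of atoms of $q$.
- $\Delta$ contains denial constraints $\varphi\to\bot$.

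Each rule is hard ($\Rightarrow$) or soft ($\dashrightarrow$). Rule bodies are conjunctive queries that may contain similarity atoms $u\approx u'$. Constraint bodies are conjunctive queries that may contain inequalities $z\neq z'$ between variables. Bodies are well typed, and every variable occurs in a relational atom.

**Semantics** Let $W$ be the union of an equivalence relation on the objects of $D$ and one on its cells. The *induced database* $D_W$ replaces each tid by a singleton and each object by its class. It replaces the content of each cell by the set of values found in the cells of its class.

A *match* of a body assigns a fact of $D_W$ to each relational atom, subject to the following conditions.

- Every constant belongs to the set at its position.
- For every variable $z$, the intersection $h(z)$ of the sets at its positions is non-empty.
- For every inequality $z\ne z'$, we have $h(z)\cap h(z')=\emptyset$.
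- For every atom $u\approx u'$, some element of $h(u)$ is similar to some element of $h(u')$, where $h(c)=\{c\}$ for a constant $c$.

A tuple is an *answer* if the body has a match after the tuple is substituted for the free variables.

**Solutions** A *candidate solution* is obtained from the identity by a sequence of rule applications. Each application takes an answer to a rule body in the current induced database, adds the pair given by the head, and closes under symmetry and transitivity. A *solution* is a candidate solution that satisfies all hard rules and constraints. We write $\mathsf{Sol}(D,\Sigma)$ for the set of solutions and $\mathsf{MaxSol}(D,\Sigma)$ for the inclusion-maximal ones.

A specification is *global* if $\Gamma_V=\emptyset$. This is the LACE fragment, and we view its solutions as equivalence relations on objects.

## 3 Simulation Framework

This section defines simulations of local merges by global ones and shows that they always exist.

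### 3.1 Definition of Simulations

**Definition 1.** Let $\Sigma'$ be a global specification over any schema. Let $f$ be any function from databases for $\Sigma$ to databases for $\Sigma'$ with $\mathsf{Items}(D)\subseteq\mathsf{Obj}(f(D))$, cells being regarded as fresh objects. The pair $(f,\Sigma')$ is a *simulation* of $\Sigma$ if, for every $D$, restriction to $\mathsf{Items}(D)$ maps $\mathsf{Sol}(f(D),\Sigma')$ onto $\mathsf{Sol}(D,\Sigma)$. It is a *max-simulation* if this holds with $\mathsf{MaxSol}$ on both sides.

The objects of $f(D)$ outside $\mathsf{Items}(D)$ are *auxiliary*. Over all databases $D$ with at most $n$ facts, the *cost* is the largest number of auxiliary objects, and the *ambiguity* is the largest number of solutions for $(f(D),\Sigma')$ that share a restriction.

Let $\mathsf{Aut}(D,\Sigma)$ be the group of type-preserving permutations of the constants of $D$ that map $D$ onto itself, fix the constants of $\Sigma$, and preserve the similarity predicates of $\Sigma$.

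**Definition 2.** The pair $(f,\Sigma')$ is

- *generic* if, for every $D$, there is a group homomorphism $\mathsf{Aut}(D,\Sigma)\to\mathsf{Aut}(f(D),\Sigma')$ that preserves the action on $\mathsf{Items}(D)$;
- *deterministic* if every solution for $(f(D),\Sigma')$ can be derived while applying soft rules only to pairs from $\mathsf{Items}(D)$.

Genericity is a standard condition on object-creating transformations (Van den Bussche et al. 1997). It holds whenever new constants are named, in an isomorphism-invariant way, by nested tuples and sets of old ones.

Determinism says that the simulation introduces no choices of its own. For a deterministic simulation, restriction is an isomorphism for inclusion (observation (O2) in the appendix). Such a simulation therefore has ambiguity 1 and is also a max-simulation.

**Example 1.** Our running example has one relation $R(\mathsf{tid},\text{block},\text{key},\text{val})$, whose three attributes hold values. Consider, for $k\ge2$,

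$$
\begin{aligned}
\sigma:\ & R(x,b,y,z)\wedge R(x',b,y',z')\dashrightarrow \mathsf{EqV}(\langle x,3\rangle,\langle x',3\rangle),\\
\delta_k:\ & \textstyle\bigwedge_{i=1}^{k-1}R(t_i,b_i,y,z)\wedge R(t_k,b_k,y,z')\wedge z\ne z'\to\bot,\\
\delta_{\mathsf{out}}:\ & R(t,b,\mathsf{in},\mathsf{out})\to\bot,
\end{aligned}
$$

where $\mathsf{in}$ and $\mathsf{out}$ are constants. The rule $\sigma$ allows val-cells of the same block to merge. The constraint $\delta_2$ is the FD key $\to$ val. In general, $\delta_k$ holds iff any $k$ or fewer facts with the same key have a common value in their val-cells. Indeed, a minimal family without a common value yields a match, with facts repeated if necessary. We set

$$\Sigma_{\mathsf{fd}}=\langle\emptyset,\{\sigma\},\{\delta_2\}\rangle,\qquad \Sigma_k=\langle\emptyset,\{\sigma\},\{\delta_k,\delta_{\mathsf{out}}\}\rangle .$$

### 3.2 Existence of Simulations

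**Definition 3.** The *width* of an inequality $z\ne z'$ between value variables is the number of relational atoms of its constraint that contain $z$ or $z'$. The width of $\Sigma$ is the largest such number, or $0$ if there is no such inequality.

FDs have width at most 2, and $\Sigma_k$ has width $k$.

**Example 2.** To simulate $\Sigma_{\mathsf{fd}}$, make each cell $c$ an object and store its value $v$ in a fact $\mathit{Has}(c,v)$. After global merges, $\mathit{Has}$ relates a cell to all values in its set, so joins become ordinary conjunctive queries. The inequality in $\delta_2$, however, asserts the *absence* of a common value. We therefore add an object for every pair of val-cells, and a hard rule that merges it with a special object $\top$ once the two cells share a value. The inequality now says that this object differs from $\top$.

This construction works in general.

**Theorem 1.** *Every specification of width $k$ has a generic deterministic simulation of cost $O(n^k)$, with $f$ computable in polynomial time. For $k=0$ the cost is $0$.*

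## 4 Quantitative Aspects

Example 2 looks wasteful. It creates quadratically many objects, although a solution is determined by linearly many merges. Our first lower bound shows that it is nevertheless optimal among generic simulations of subexponential ambiguity. These may use arbitrary soft rules.

**Theorem 2.** *No simulation of $\Sigma_{\mathsf{fd}}$ has cost $0$. Every generic simulation of $\Sigma_{\mathsf{fd}}$ with ambiguity $2^{o(\sqrt n)}$ has cost $\Omega(n^2)$.*

The proof takes a highly symmetric solution and removes the only value shared by two cells. It then rebuilds the encoding, so that no constraint detects the change and every merge still has a derivation.

For larger widths, we obtain a hierarchy.

**Theorem 3.** *For every $k\ge2$, every generic deterministic simulation or max-simulation of $\Sigma_k$ has cost $\Omega((n/\log n)^k)$.*

Here solutions encode Boolean matrices in which every $k$ rows have a common 1. If there are few objects, then each depends on fewer than $k$ rows. A merge of two objects can still depend on $k$ rows without a common 1. We use transitivity to factor every such merge into two merges that do not.

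We leave open the logarithmic gap, and whether ambiguity 1 can replace determinism when $k\ge3$. Dropping either hypothesis altogether meets a known barrier, as it is open whether PTIME has circuits of fixed polynomial size.

**Theorem 4.** *Suppose that, for some $d$, every language in PTIME has Boolean circuits of size $O(m^d)$ on inputs of length $m$. Then there is a $c$ such that every specification has both a deterministic simulation and a generic simulation of cost $O(n^c)$.*

We finally turn to ASP. A *program* is a finite, safe, function-free normal logic program, possibly with constraints, whose only built-ins are $=$ and $\ne$. As in (Bienvenu et al. 2023, Theorem 3), a program $\Pi$ *captures* $\Sigma$ if, for every $D$, the solutions are exactly the relations given by the $\mathit{EqO}$- and $\mathit{EqV}$-atoms of the stable models of $\Pi\cup D$. We call $\Pi$ *merge-stratified* if deleting the rules with head predicate $\mathit{EqO}$ or $\mathit{EqV}$ leaves a stratified program.

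**Theorem 5.** *For every $k\ge2$, every merge-stratified program that captures $\Sigma_k$ has a predicate of arity at least $k$.*

The encoding of Bienvenu et al. (2023) is merge-stratified, its auxiliary predicates have arity at most 4, and it leaves the translation of inequalities implicit. By Theorem 5 for $k=5$, no translation of inequalities into literals over those predicates is correct for all specifications. Further predicates are needed, with arity growing with the width, or else constructs beyond normal programs.

## Appendix

In the constructions below, new objects occur neither in $\Sigma$ nor in its similarity predicates. The tids of new facts are named after the content of these facts, and we omit them.

**Theorem 1.** *Every specification of width $k$ has a generic deterministic simulation of cost $O(n^k)$, with $f$ computable in polynomial time. For $k=0$ the cost is $0$.*

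*Proof.* For each fact $R(t,c_1,\dots,c_m)$ of $D$, put $\hat R(t,e_1,\dots,e_m)$ into $f(D)$, where $e_i=c_i$ at object positions and $e_i=\langle t,i\rangle$ at value positions. For each cell, add $\mathit{Has}(\langle t,i\rangle,t[i])$.

**Rules:** Translate a body as follows.

1. Replace each $R$ by $\hat R$.
2. Replace each occurrence of a term $u$ at a value position by a fresh *cell variable* $c$, and add $\mathit{Has}(c,u)$.
3. Replace each occurrence of a value variable $z$ in a similarity atom by a fresh variable $z^\circ$. Add $\mathit{Has}(c,z^\circ)$ for every cell variable $c$ that replaced $z$.

Rules for objects keep their heads. The head of a rule for values becomes $\mathsf{EqO}(c,c')$, for the cell variables at the two positions concerned. Each rule stays hard or soft.

Suppose the items are merged globally according to $W$. Then $\mathit{Has}(c,u)$ holds iff $u$ belongs to the set that $D_W$ has in the cell $c$. So, inequalities between values aside, a choice of facts is a match of a body in $D_W$ iff it extends to a match of the translated body. A rule and its translation therefore produce the same extensions of $W$.

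**Constraints:** Let $\alpha$ be an inequality $z\neq z'$ between value variables, of width $j\le k$. Let $c_1,\dots,c_p$ be the cell variables that replaced $z$ or $z'$. For each choice of facts for the $j$ atoms concerned, create an object $o$ and a fact $A_\alpha(o,e_1,\dots,e_p)$ listing the corresponding cells. If $k>0$, also create an object $\top$ and the fact $\mathit{Top}(\top)$. Add the hard rule

$$A_\alpha(x,c_1,\dots,c_p)\wedge\textstyle\bigwedge_i \mathit{Has}(c_i,v)\wedge \mathit{Top}(y)\Rightarrow\mathsf{EqO}(x,y).$$

In the translated constraint, replace $\alpha$ by $A_\alpha(x,c_1,\dots,c_p)\wedge\mathit{Top}(y)\wedge x\ne y$, with $x,y$ fresh.

The new rules merge only auxiliary objects, which the translated rules never inspect. Hence the candidate solutions of the translation restrict to exactly the candidate solutions for $(D,\Sigma)$. Each of them can be closed under the new rules without changing its restriction.

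In a candidate solution closed under the new rules, $o$ is merged with $\top$ iff its cells share a value. Cells in the same class hold the same set. So the replacement of $\alpha$ holds iff $h(z)\cap h(z')=\emptyset$, and we have a simulation.

Soft rules merge only items, which gives determinism. Automorphisms act on the new objects through tids and fix $\top$, which gives genericity. The bounds on cost and time are immediate. ∎

The lower bounds rely on two lemmas. The first replaces a global specification by ground clauses. Below, $\Phi$ and $\Psi$ denote sets of pairs of objects.

**Lemma 1.** *For every global specification $\Sigma'$ there is a $w\ge3$ with the following property. Every database $D'$ has sets of hard and soft clauses $\Phi\to(o,o')$, and a set of denial clauses $\langle\Phi,\Psi\rangle$. Each set is invariant under $\mathsf{Aut}(D',\Sigma')$, each clause mentions at most $w$ objects, and for every equivalence relation $E$ on $\mathsf{Obj}(D')$:*

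- *$(o,o')$ is an answer to a hard (soft) rule in $D'_E$ iff $\Phi\subseteq E$ for some hard (soft) clause $\Phi\to(o,o')$;*
- *$D'_E$ violates a constraint iff $\Phi\subseteq E$ and $\Psi\cap E=\emptyset$ for some denial clause $\langle\Phi,\Psi\rangle$.*

*Proof.* Take a rule or constraint. Choose a fact for each relational atom, a pair of similar constants for each similarity atom and, for a rule, an answer pair. Tids and values are never merged, so the conditions of a match that concern them do not depend on $E$. Discard the choice if a condition independent of $E$ fails.

The remaining conditions say that certain objects, taken from the choice or from $\Sigma'$, are or are not $E$-equivalent. They form one clause, whose size is bounded in terms of $\Sigma'$. Automorphisms permute the retained choices. ∎

A *step* is a hard or soft clause, or an instance of reflexivity, symmetry or transitivity. Every step mentions at most $w$ objects. We record two observations.

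**(O1)** An equivalence relation $E$ is a candidate solution iff each of its pairs is derivable by steps whose heads lie in $E$. Necessity is clear. For sufficiency, start from the identity and apply rules for as long as they add pairs of $E$. The result is a candidate solution contained in $E$. It is closed under all steps with heads in $E$, so it equals $E$.

**(O2)** Let $D'=f(D)$. For a relation $W$ on $\mathsf{Items}(D)$, let $\mathsf{cl}(W)$ be the set of pairs derivable by steps, where a soft clause may be used only if its head is in $W$. Then $\mathsf{cl}(W)$ is a candidate solution, satisfies the hard rules, and is monotone in $W$. If $(f,\Sigma')$ is deterministic, every solution $E$ with restriction $W$ equals $\mathsf{cl}(W)$. Indeed, determinism gives $E\subseteq\mathsf{cl}(W)$, and $E$ is closed under the permitted steps.

Let the alternating group $\mathrm{Alt}(\Omega)$ act on a set $O$. A set $S\subseteq\Omega$ *supports* $o\in O$ if every even permutation that fixes $S$ pointwise fixes $o$. Two even permutations that agree on a support of $o$ then agree on $o$.

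**Lemma 2.** *Let $\Omega$ be a sufficiently large finite set, let $1\le j\le|\Omega|/4$, and let $|O|<\binom{|\Omega|}{j}$. Then every $o\in O$ has a support with fewer than $j$ elements, and among these there is a least one, $\mathsf{supp}(o)$. Moreover, $\mathsf{supp}(go)=g\,\mathsf{supp}(o)$.*

*Proof.* For such $\Omega$ and $j$, every subgroup of $\mathrm{Alt}(\Omega)$ of index less than $\binom{|\Omega|}{j}$ contains the pointwise stabilizer of some set of fewer than $j$ points (Dixon and Mortimer 1996, Theorem 5.2A). Apply this to the stabilizer of $o$.

Let $S,S'$ be two such supports, and pick distinct $a,b\notin S\cup S'$. The 3-cycles $(a\,b\,x)$ with $x\notin S\cap S'$ generate the pointwise stabilizer of $S\cap S'$. Each of them fixes $S$ or $S'$ pointwise, so $S\cap S'$ is a support. Hence a least one exists, and the last claim follows by conjugation. ∎

The support of a pair or clause is the union of the supports of its objects.

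**Theorem 2.** *No simulation of $\Sigma_{\mathsf{fd}}$ has cost $0$. Every generic simulation of $\Sigma_{\mathsf{fd}}$ with ambiguity $2^{o(\sqrt n)}$ has cost $\Omega(n^2)$.*

*Proof.* Fix a simulation $(f,\Sigma')$ and take $w$ from Lemma 1. In this proof, a tid also denotes the val-cell of its fact.

**Cost 0 is impossible:** Let $D$ consist of $R(a,0,0,\mathsf A)$, $R(b,0,0,\mathsf B)$, and the facts $R(a'_i,0,i,i)$ and $R(b'_i,0,i,i)$ for $1\le i\le w+1$. Merging $a$ with $a'_i$ and $b$ with $b'_i$ gives a solution $V_i$. If there are no auxiliary objects, $V_i$ is also a solution for $(f(D),\Sigma')$.

Every clause omits both $a'_i$ and $b'_i$ for some $i$, and on its objects $V_i$ agrees with the identity. So the identity is a solution for $(f(D),\Sigma')$. This is a contradiction, since $D$ violates $\delta_2$.

**The instance for the quadratic bound:** Now let the simulation be generic with ambiguity $2^{o(\sqrt n)}$. Let $I$ be a set of $N$ values other than $0,\mathsf A,\mathsf B$, with $N$ large. Let $D$ contain, for each $i\in I$, the facts

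$$R(a_i,0,0,\mathsf A),\quad R(b_i,0,0,\mathsf B),\quad R(a'_i,0,i,i),\quad R(b'_i,0,i,i).$$

Since $D$ has $4N$ facts and $12N$ items, it suffices to show that $f(D)$ has at least $\binom N2$ objects. Suppose it has fewer. The group $\mathrm{Alt}(I)$ acts on $D$, and hence on $f(D)$. By Lemma 2, every object has a support of size at most 1. The cells of the facts with index $i$ have support $\{i\}$.

Let $m=\lfloor\sqrt N/2\rfloor$. Choose disjoint sets $P,Q,U\subseteq I$ of size $m$, and identify $m^2$ further indices with $P\times Q$. Let $V$ have the following non-singleton classes:

- $\{a_p\}\cup\{a'_{(p,q)}\mid q\in Q\}$, for each $p\in P$;
- $\{b_q\}\cup\{b'_{(p,q)}\mid p\in P\}$, for each $q\in Q$;
- one class with all remaining cells $a_i$ and $b_i$.

All $a_i$ hold $\mathsf A$, all $b_i$ hold $\mathsf B$, and the last class holds both. For $p\in P$ and $q\in Q$, the cells $a_p$ and $b_q$ share the value $(p,q)$. The cells $a'_i$ and $b'_i$ share $i$. So $V$ is a solution.

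The group $\mathrm{Alt}(P)\times\mathrm{Alt}(Q)\times\mathrm{Alt}(U)$ acts on $I$, coordinatewise on $P\times Q$. It is generated by elements of order 3, so it acts by even permutations. It fixes $V$, and so it permutes the solutions for $(f(D),\Sigma')$ with restriction $V$. For large $N$ there are fewer than $\binom m{\lfloor m/4\rfloor}$ of these. Let $E$ be one of them.

Applying Lemma 2 to each factor gives $P'\subseteq P$, $Q'\subseteq Q$ and $U'\subseteq U$, each of size at least $3m/4$, such that $E$ is invariant under

$$H=\mathrm{Alt}(P')\times\mathrm{Alt}(Q')\times\mathrm{Alt}(U').$$

Fix $e=(p,q)\in P'\times Q'$, and obtain $V'$ from $V$ by making $a'_e$ and $b'_e$ singletons. Then $a_p$ and $b_q$ share no value, so $V'$ violates $\delta_2$. We reach a contradiction by building a solution $E'$ with restriction $V'$.

**Definition of $E'$:** Call an object *clean* if its support is not $\{e\}$. Let $K=\mathrm{Alt}(U'\cup\{e\})$. Any $w$ objects are simultaneously mapped to clean objects by some $g\in K$: take $(e\,u\,u')$ with $u,u'\in U'$ outside their supports. Put

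$$(o,o')\in E'\iff(go,go')\in E,\quad\text{where } g\in K \text{ makes } o,o' \text{ clean}.$$

This does not depend on $g$. If $\tilde g$ is another choice, then $\tilde gg^{-1}$ agrees on $\mathsf{supp}(go,go')$ with an element of $\mathrm{Alt}(U')$, and that element preserves $E$. It follows that $E'$ is $K$-invariant and agrees with $E$ on clean objects.

Each equivalence axiom, hard clause and denial clause concerns at most $w$ objects. A single $g\in K$ would thus turn a violation by $E'$ into a violation by $E$. So $E'$ is an equivalence relation that satisfies the hard rules and constraints.

In $V'$, the index $e$ plays the same role as the indices in $U$. So $V'$ is $K$-invariant, and it agrees with $V$ on clean cells. Hence $E'$ restricts to $V'$.

**Derivability of $E'$:** Call a pair *good* if it is derivable by steps with heads in $E'$. The set of good pairs is $K$-invariant, symmetric and transitive. By (O1), it suffices to show that every pair of clean objects in $E$ is good.

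Let $E_0=\emptyset$, and let $E_{j+1}$ consist of those pairs of $E$ that are heads of steps with body in $E_j$. Each $E_j$ is $H$-invariant, and their union is $E$ by (O1). We argue by induction on $j$.

Let $(o,o')\in E_{j+1}$ be a clean pair, and let $\rho$ be a step with this head and with body in $E_j$. Choose distinct $p_1,p_2\in P'\setminus\{p\}$ and distinct $q_1,q_2\in Q'\setminus\{q\}$ that occur in $\mathsf{supp}(\rho)$ neither as indices nor as coordinates. Let $\alpha=(p\,p_1\,p_2)$ and $\beta=(q\,q_1\,q_2)$, viewed as commuting elements of $H$.

No index in $\mathsf{supp}(\alpha\rho)$ has coordinate $p$, so all objects of $\alpha\rho$ are clean. The same holds for $\beta\rho$ and $\alpha\beta\rho$. The bodies of these three steps lie in $E_j$, so they are good by induction. Their heads are clean pairs of $E$, and so lie in $E'$. Thus

$$(\alpha o,\alpha o'),\qquad(\beta o,\beta o'),\qquad(\alpha\beta o,\alpha\beta o')$$

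are good.

The only index in $\mathsf{supp}(\rho)$ that both $\alpha$ and $\beta$ can move is $e$. As $o$ is clean, one of $\alpha,\beta$ fixes $o$, and likewise for $o'$. If one of them fixes both objects, we are done. Otherwise, without loss of generality, $\beta o=o$ and $\alpha o'=o'$. The three good pairs are then $(\alpha o,o')$, $(o,\beta o')$ and $(\alpha o,\beta o')$. They form the path $o,\ \beta o',\ \alpha o,\ o'$, so $(o,o')$ is good. ∎

Theorems 3 and 5 use a common family of instances, which we now describe. Fix $k\ge2$ and $w\ge3$. Let $I$ (the *rows*) and $J$ (the *columns*) be disjoint sets of values other than $\mathsf{in}$ and $\mathsf{out}$. Let $D_{I,J}$ consist of the facts

$$R(t_i,i,\mathsf{in},i),\quad R(t'_i,i,\mathsf{out},\mathsf{out}),\quad R(t_{i,a},i,a,a)\qquad(i\in I,\ a\in J).$$

The group $G=\mathrm{Alt}(I)\times\mathrm{Alt}(J)$ acts on $D_{I,J}$. The cells of $t_i$ and $t'_i$ have support $\{i\}$, and those of $t_{i,a}$ have support $\{i,a\}$.

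A matrix $Y:I\times J\to\{0,1\}$ defines a candidate solution $V_Y$. It merges the val-cell of $t_{i,a}$ with that of $t_i$ if $Y(i,a)=1$, and with that of $t'_i$ otherwise. Then $V_Y$ satisfies $\delta_{\mathsf{out}}$, and it satisfies $\delta_k$ iff every $k$ rows of $Y$ have a common 1. Any larger candidate solution unites the two classes of val-cells in some block, and so violates $\delta_{\mathsf{out}}$. Hence:

**(⋆)** If every $k$ rows of $Y$ have a common 1, then $V_Y\in\mathsf{MaxSol}(D_{I,J},\Sigma_k)$. Otherwise, no solution contains $V_Y$.

Let $S\subseteq I\cup J$ and $I_0\subseteq I$. We say that $g\in G$ *embeds $Y$ in $(Z,I_0)$ on $S$* if it maps the rows in $S$ into $I_0$, and $Z(gi,ga)=Y(i,a)$ for all rows $i$ and columns $a$ in $S$. We omit $I_0$ when it is $I$. The definition of $V_Y$ gives:

**(†)** If $g$ embeds $Y$ in $Z$ on the support of a pair $(c,c')$ of cells, then $(c,c')\in V_Y$ iff $(gc,gc')\in V_Z$.

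For a parameter $\ell$, let $r=wk$ and $s=w\ell$. A set $S$ is *small* if it has at most $r$ rows and at most $s$ columns. Fix a set $T$ of $k$ rows. For $I\setminus T\subseteq I_0\subseteq I$, call $Z$ *rich on $I_0$* if

- (R1) every 0/1 pattern on at most $r$ rows of $I_0$ occurs in at least $s$ columns, and
- (R2) every 0/1 pattern on at most $s$ columns occurs in at least $r$ rows of $I\setminus T$.

**Lemma 3.** *There is a constant $C\ge 2^{2wk}$ such that, for all large $\ell$, the following hold with $|I|=2^{2w\ell}$ and $|J|=C\ell$.*

1. *There is a matrix $X$ that is rich on $I$. In particular, every $k$ rows of $X$ have a common 1.*
2. *There is a matrix $X'$ that is rich on $I\setminus\{\tau\}$ for each $\tau\in T$, and in which the rows $T$ have no common 1.*
3. *Let $Z$ be rich on $I_0$, let $S$ be small, and let $g$ embed $Y$ in $(Z,I_0)$ on $S_0\subseteq S$. Then some element of $G$ agrees with $g$ on $S_0$ and embeds $Y$ in $(Z,I_0)$ on $S$.*

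*Proof.* Choose $X$ uniformly at random. A fixed pattern on $r+1$ fixed rows occurs in $\mu=C\ell/2^{r+1}$ columns in expectation. For large $C$ we have $\mu\ge2s$, so by the Chernoff bound it occurs fewer than $s$ times with probability at most $\exp(-\mu/8)$. There are at most $2^{(r+1)(2w\ell+1)}$ choices of rows and pattern. If $C$ is large enough in terms of $k$ and $w$, the union bound tends to 0 as $\ell$ grows.

A fixed pattern on $s$ fixed columns occurs in at least $2^{w\ell-1}$ rows of $I\setminus T$ in expectation. For large $\ell$, it occurs fewer than $r$ times with probability at most $\exp(-2^{w\ell-4})$. There are at most $3^{C\ell}$ choices, so this union bound also tends to 0. Hence some $X$ satisfies (R2), and satisfies (R1) even for $r+1$ rows. This proves Point 1.

Obtain $X'$ from $X$ as follows: in each column that is 1 on all of $T$, set the entries in $T$ to 0. This does not affect (R2). Given a pattern on at most $r$ rows other than $\tau$, extend it by a 0 in row $\tau$. At least $s$ columns of $X$ have the extended pattern, and they are unchanged in $X'$. This proves Point 2.

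For Point 3, choose images for the elements of $S\setminus S_0$ one at a time. A new column must have a prescribed pattern on the row images chosen so far. By (R1) at least $s$ columns have it, and fewer than $s$ are in use. Rows are handled in the same way by (R2). At least two rows and two columns remain unused, so the resulting injections extend to even permutations. ∎

We refer to Point 3 as *extending* $g$. With $S_0=\emptyset$, it shows that every matrix embeds in $X$ on any small set.

**Theorem 3.** *For every $k\ge2$, every generic deterministic simulation or max-simulation of $\Sigma_k$ has cost $\Omega((n/\log n)^k)$.*

*Proof.* Fix such a pair $(f,\Sigma')$. Take $w$ from Lemma 1, and take $I,J,X,X'$ from Lemma 3 for a large $\ell$. Let $D=D_{I,J}$. We show that $f(D)$ has at least $\binom{|I|}k$ objects. This suffices, because $D$ has $\Theta(|I|\log|I|)$ facts and items, and its size grows by a bounded factor from one $\ell$ to the next.

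Suppose that $f(D)$ has fewer objects. Note that $\binom{|J|}{\ell}\ge C^\ell\ge|I|^k$. Apply Lemma 2 to both factors of $G$, and let $\mathsf{supp}(o)$ be the union of the two supports obtained. It has fewer than $k$ rows and fewer than $\ell$ columns, so every clause and step has small support. Since the two factors commute, $\mathsf{supp}(go)=g\,\mathsf{supp}(o)$ for all $g\in G$.

Write $E_Y=\mathsf{cl}(V_Y)$. By (⋆), $V_X$ is a maximal solution, so it is the restriction of a solution for $(f(D),\Sigma')$. By (O2), that solution is $E_X$.

**Claim A.** *Let $Z$ be rich on $I_0$, and let $g$ embed $Y$ in $(Z,I_0)$ on $\mathsf{supp}(o,o')$. If $(o,o')\in E_Y$, then $(go,go')\in E_Z$.*

We use induction on the derivation of $(o,o')$. Let $\rho$ be its last step, and extend $g$ to $\mathsf{supp}(\rho)$. This does not change $(go,go')$, which is the head of the step $g\rho$. The body of $g\rho$ lies in $E_Z$ by induction. If $\rho$ is used as a soft clause, its head is in $V_Y$, so the head of $g\rho$ is in $V_Z$ by (†). Thus $g\rho$ is permitted, and Claim A follows.

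**Claim B.** *Let $g$ embed $X'$ in $X$ on $S=\mathsf{supp}(o,o')$. Then $(o,o')\in E_{X'}$ iff $(go,go')\in E_X$.*

The forward direction is an instance of Claim A. For the converse, let $(go,go')\in E_X$.

*Case 1: $S$ omits some $\tau\in T$.* Then $g^{-1}$ embeds $X$ in $(X',I\setminus\{\tau\})$ on $gS$, and Claim A applies.

*Case 2: $T\subseteq S$.* Each object has fewer than $k$ rows in its support. So we can choose $\tau\in T\setminus\mathsf{supp}(o)$ and $\tau'\in T\setminus\mathsf{supp}(o')$. As $S$ has fewer than $r$ rows, (R2) gives a row $i\notin S$ that agrees with $\tau$ in $X'$ on the columns of $S$. Take a further row $i'\notin S$, let $\pi=(\tau\,i\,i')$, and put $o''=\pi o'$. Then $\pi o=o$, and $\pi$ embeds $X'$ in $X'$ on $S$.

Extend $g$ so that it embeds $X'$ in $X$ on $S\cup\{i\}$. Then $g\pi g^{-1}$ embeds $X$ in $X$ on $gS$, and it maps $(go,go')$ to $(go,go'')$. By Claim A, $(go,go'')\in E_X$. By symmetry and transitivity, also $(go'',go')\in E_X$.

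Now $\mathsf{supp}(o,o'')=\pi S$ omits $\tau$, and $\mathsf{supp}(o'',o')\subseteq\mathsf{supp}(o')\cup\{i\}$ omits $\tau'$. By Case 1, both $(o,o'')$ and $(o'',o')$ belong to $E_{X'}$. Hence so does $(o,o')$, which proves Claim B.

By (O2), $E_{X'}$ is a candidate solution that satisfies the hard rules. Suppose it violates a denial clause, and choose $g$ that embeds $X'$ in $X$ on the support of that clause. By Claim B, $E_X$ violates the image of the clause under $g$, which is impossible. So $E_{X'}$ is a solution. By Claim B and (†), its restriction is $V_{X'}$.

Extend $E_{X'}$ to a maximal solution. Whether $(f,\Sigma')$ is a simulation or a max-simulation, the restriction of this maximal solution is a solution for $(D,\Sigma_k)$. It contains $V_{X'}$, contradicting (⋆). ∎

**Theorem 4.** *Suppose that, for some $d$, every language in PTIME has Boolean circuits of size $O(m^d)$ on inputs of length $m$. Then there is a $c$ such that every specification has both a deterministic simulation and a generic simulation of cost $O(n^c)$.*

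*Proof.* Let $\Sigma=\langle\Gamma_O,\Gamma_V,\Delta\rangle$. Start from the simulation of $\langle\Gamma_O,\Gamma_V,\emptyset\rangle$ given by Theorem 1. It remains to enforce $\Delta$.

Let $U$ be the set of constants and cells of $D$, and let $N=|U|=O(n)$. The database is described by a fixed list of binary relations on $U$. These link each tid to its arguments and cells, separately for each relation symbol and position, and they mark the constants of $\Delta$. Given a bijection $\nu:U\to\{1,\dots,N\}$, the adjacency matrices of these relations and of a candidate solution $W$ form a string $x$ of length $m=O(n^2)$. Whether $D_W$ satisfies $\Delta$ is decidable from $x$ in polynomial time, by trying all choices of facts. So it is decided by a circuit of size $O(m^d)$, and we may assume that only inputs are negated.

We remove the negations following Berkowitz (1982). If $x$ has exactly $j$ ones, then $\neg x_i$ holds iff at least $j$ of the other bits are 1. This substitution gives a monotone circuit $C_j$ that is correct on strings with exactly $j$ ones. Let $T_j$ be a monotone circuit testing whether $x$ has at least $j$ ones. With thresholds computed by dynamic programming, all the $C_j$ and $T_j$ together need $O(m^3+m^{d+1})$ gates.

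Add an object $\top$, an object for each input and gate, and an object $[u,j]$ for each $u\in U$ and $j\le N$. Call an object *true* if it is merged with $\top$. Store the wiring as facts, so that a fixed set of hard rules evaluates the circuits, for instance

$$\mathit{And}(x,x_1,x_2)\wedge\mathit{Top}(x_1)\wedge\mathit{Top}(x_2)\wedge\mathit{Top}(y)\Rightarrow\mathsf{EqO}(x,y).$$

Similar facts and rules make the input for entry $(j,j')$ of a relation true whenever $[u,j]$ and $[u',j']$ are true for some related $u,u'$. For the relation $W$, the wiring fact also lists the items $u,u'$, and the rule tests them with a repeated variable. One denial constraint forbids that $T_j$ is true while $T_{j+1}$ and $C_j$ are not. If the true objects $[u,j]$ describe a bijection, this constraint holds iff $D_W$ satisfies $\Delta$.

For a deterministic simulation, let $f$ choose $\nu$, and let a hard rule make the objects $[u,\nu(u)]$ true.

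For a generic simulation, let a soft rule make any $[u,j]$ true. One constraint forbids two true objects of this kind that agree in exactly one component. For each $u$, add an OR-gate over all $[u,j]$, which another constraint requires to be true. The permitted choices are then exactly the bijections. Automorphisms act on these objects through $u$ and fix all other auxiliary objects.

In both cases, $c=2\max(3,d+1)$ suffices. ∎

**Theorem 5.** *For every $k\ge2$, every merge-stratified program that captures $\Sigma_k$ has a predicate of arity at least $k$.*

*Proof.* Suppose that $\Pi$ is such a program with all arities below $k$. Let $w\ge3$ bound the number of atoms in its rules. Take $D=D_{I,J}$, $X$ and $X'$ from Lemma 3, with $\ell\ge k$ and with rows, columns and tids that do not occur in $\Pi$.

After evaluating built-ins, the grounding of $\Pi\cup D$ is $G$-invariant. The support of a constant consists of the rows and columns in its name, at most one of each. So each ground atom has fewer than $k$ rows in its support, and each ground rule has small support. Let $M$ be a stable model that represents $V_X$.

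We first show that if $g$ embeds $X$ in $X$ on $\mathsf{supp}(A)$, then $A\in M$ iff $gA\in M$. For $\mathit{EqV}$-atoms this follows from (†), and $M$ has no $\mathit{EqO}$-atoms. The other atoms of $M$ are computed from these, stratum by stratum, by the remaining rules. We use induction on strata and, within a stratum, on derivations.

Let $A\in M$ be derived by a ground rule $\rho$, and extend $g$ to $\mathsf{supp}(\rho)$. The positive body atoms of $g\rho$ are in $M$ by induction. Its negated atoms are merge atoms or lie in lower strata, so they are outside $M$. Hence $gA\in M$. The converse follows by considering $g^{-1}$.

Now define $M'$ by letting $A\in M'$ iff $gA\in M$, where $g$ embeds $X'$ in $X$ on $\mathsf{supp}(A)$. By the above, the choice of $g$ does not matter. A single $g$ serves all atoms of a ground rule, so $M'$ satisfies all rules and constraints. Hence $M'$ contains the least model $L$ of the reduct of $\Pi\cup D$ relative to $M'$.

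For the reverse inclusion, fix $\tau\in T$. We show that if $B\in M$ and $g$ embeds $X$ in $(X',I\setminus\{\tau\})$ on $\mathsf{supp}(B)$, then $gB\in L$. Use induction on the derivation of $B$ in the reduct relative to $M$. Let $\rho$ be the ground rule that derives $B$, and extend $g$ to $\mathsf{supp}(\rho)$. The positive body atoms of $g\rho$ are in $L$ by induction. Its negated atoms are outside $M'$, as witnessed by $g^{-1}$. So $gB\in L$.

The support of any $A\in M'$ omits some $\tau\in T$, so $A$ has the form $gB$ just considered. Thus $M'=L$ is a stable model. By (†) it represents $V_{X'}$, which by (⋆) is not a solution. This contradicts the assumption that $\Pi$ captures $\Sigma_k$. ∎
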